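# The Exact Price of a Slowly Learned Mediator Model in Confounded Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi et al. (2022) construct an efficient confidence interval for a policy's value in a confounded Markov decision process with mediators, provided that four nuisance functions are all learned faster than $N^{-1/4}$. We determine how far this condition can be relaxed, and at what cost. For every fixed trajectory length, and all polynomial nuisance rates slower than $N^{-1/2}$ apart from boundary cases, we compute the limit of $N$ times the local minimax mean squared error. On an open set of rates, root-$N$ Wald intervals exist but no procedure attains the semiparametric efficiency bound uniformly. The excess variance has a closed form, can be arbitrarily large relative to the bound, and is attained by pairing consecutive transitions. The same gap appears in a fixed Hölder model: at smoothness $1/4$, the minimax rate stays root-$N$ and its constant jumps.

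*Keywords:* Off-Policy Evaluation; Front-Door Adjustment; Minimax Lower Bounds; Multiple Robustness; Semiparametric Efficiency.

## 1 Introduction

Off-policy evaluation estimates the long-term reward of a target policy from data logged under another policy. When unmeasured variables drive the logged actions, Shi et al. (2022) identify this value through a mediator. Their estimator, COPE, uses a Q-function $Q$, a state density ratio $\omega$, a mediator law $p_m$ and an action law $p_a$. Their consistency theorem always requires $p_m$ to be learned consistently. Their efficiency theorem requires all four errors to vanish faster than $N^{-1/4}$, where $N$ is the number of trajectories.

In their ride-hailing application, the mediator is the final discount on a ride. Its law reflects every other promotion on the platform, so it may be the hardest of the four functions to learn. Can accurate estimates of the other three make up for a slow estimate of $p_m$?

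We show that they can restore the root-$N$ rate, but never efficiency. There are three main results.

1. We find the exact local asymptotic minimax variance as a function of the four nuisance rates. It takes at most four finite values and is otherwise infinite.
2. We give Wald intervals attaining each finite value. When this value exceeds the semiparametric bound, root-$N$ intervals centered at an efficient estimator have worst-case coverage tending to zero.
3. We exhibit the same gap in a fixed smoothness class, with no nuisance estimates supplied from outside.

Our formulation of nuisance accuracy is the structure-agnostic one of Balakrishnan et al. (2023). Within it, Jin and Syrgkanis (2025) obtain minimax rates for linear functionals. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the rates using black-box learners, and Liu et al. (2026) study the admissibility of first-order estimators. In reinforcement learning, Kallus and Uehara (2022) attain efficiency under a product condition, and Shi et al. (2021) use higher-order debiasing. Fulcher et al. (2020) and Ge et al. (2023) construct estimators that are both multiply robust and efficient, for the single-stage front-door problem and for dynamic mediation effects respectively.

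Efficiency bounds are known to be unattainable in some models. In Robins and Ritov (1997), root-$N$ estimation is possible with a known propensity, but the outcome regression cannot be learned at all. In Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2009), low smoothness destroys the root-$N$ rate itself. In our structure-agnostic result, every nuisance is known at a polynomial rate and the root-$N$ rate survives, yet the optimal constant is larger. To our knowledge, no exact variance bound of this kind was known for off-policy evaluation.

Section 2 sets up the problem, Section 3 presents the estimator, and Section 4 states the guarantees. Section 5 gives two examples and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Data Generating Process

We use the model of Shi et al. (2022). Given the state $S_t$, a hidden confounder $U_t$ is drawn afresh. The action $A_t$ depends on $(S_t,U_t)$, the mediator $M_t$ on $(A_t,S_t)$, and $(R_t,S_{t+1})$ on $(M_t,S_t,U_t)$. The action and mediator sets are finite, with at least two elements each.

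We observe $N$ independent trajectories, each consisting of $T$ transitions $O_t=(S_t,A_t,M_t,R_t,S_{t+1})$. The length $T$ is fixed. As in their Theorems 2–4, the process is stationary: the law $\mu$ of $O_t$ gives $S_t$ and $S_{t+1}$ the same marginal $\nu$.

Every such $\mu$ arises from the model. Indeed, take $A_t=U_t$, and let $U_t$ replace $A_t$ in the conditional law of $(R_t,S_{t+1})$. We therefore specify models through $\mu$.

Let $p_a(a|s)$ and $p_m(m|a,s)$ be the observed conditional laws. For a target policy $\pi$, put
$$q(m|s)=\sum_a\pi(a|s)p_m(m|a,s),\qquad \rho(m,a,s)=\frac{q(m|s)}{p_m(m|a,s)}.$$
By the front-door formula, states and rewards under $\pi$ can be generated by drawing $A_t\sim p_a$ and $M_t\sim q$ independently given $S_t$, and then using the observed law of $(R_t,S_{t+1})$ given $(M_t,A_t,S_t)$. Write $\mathbb E^\pi$ for this process.

Fix $0<\gamma<1$. The value is $\eta=\sum_{t\ge0}\gamma^t\mathbb E^\pi R_t=\mathbb EV(S_0)$, where
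$$V(s)=\sum_{m,a}q(m|s)p_a(a|s)Q(m,a,s),\qquad Q(m,a,s)=\mathbb E\{R+\gamma V(S')\mid m,a,s\}.$$
Let $\omega$ be the density of $(1-\gamma)\sum_t\gamma^t\mathbb P^\pi(S_t\in\cdot)$ with respect to $\nu$.

### 2.2 Problem Formulation

We are given pilot functions $\widehat Q,\widehat\omega$ and pilot conditional laws $\widehat p_m,\widehat p_a$. We treat them as fixed, as when they come from an independent sample. Let $e_Q,e_\omega,e_m,e_a$ be their $L_2(\nu)$ errors, maximized over $m$ and $a$. A hat on any other function means that the pilots are plugged in.

**Assumption 1.** For a constant $C_0$, we have $|R|,|\widehat Q|,|\widehat\omega|\le C_0$ and $p_a,p_m,\widehat p_a,\widehat p_m\ge1/C_0$.

We ask how well $\eta$ can be estimated when $e_j\le N^{-\kappa_j}$, for exponents $\kappa_Q,\kappa_\omega,\kappa_m,\kappa_a\in(0,1/2)$.

## 3 Off-Policy Confidence Interval Estimation

### 3.1 The Challenge with a Slow Mediator Model

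Write $\rho_t=\rho(M_t,A_t,S_t)$ and define four residuals:
$$\begin{aligned}
\delta_t&=R_t+\gamma V(S_{t+1})-Q(M_t,A_t,S_t),\\
\xi^m_t&=\frac{\pi(A_t|S_t)}{p_a(A_t|S_t)}\sum_ap_a(a|S_t)\Big\{Q(M_t,a,S_t)-\sum_mp_m(m|A_t,S_t)Q(m,a,S_t)\Big\},\\
\xi^a_t&=\sum_mq(m|S_t)Q(m,A_t,S_t)-V(S_t),\\
\Delta_t&=\Delta(O_{t-1})=1-\gamma+\gamma\,\omega(S_{t-1})\rho_{t-1}-\omega(S_t).
\end{aligned}$$
They satisfy
$$\mathbb E(\delta_t|M_t,A_t,S_t)=\mathbb E(\xi_t^m|A_t,S_t)=\mathbb E(\xi^a_t|S_t)=\mathbb E(\Delta_t|S_t)=0.\tag{1}$$
The last identity is the flow equation for the discounted state distribution.

COPE averages over trajectories the plug-in version of
$$\phi_\emptyset=V(S_0)+\frac1{(1-\gamma)T}\sum_{t=0}^{T-1}\omega(S_t)(\rho_t\delta_t+\xi_t^m+\xi_t^a).$$
Its asymptotic variance is $\sigma_T^2=\operatorname{Var}(\phi_\emptyset)$.

The mediator model enters $\widehat\rho_t\widehat\delta_t$ twice, through the weight at $S_t$ and through $\widehat V(S_{t+1})$. This produces a bias of order $e_m^2$ even when the other pilots are exact. The term needs both the mediator and the dynamics. It vanishes when $\gamma=0$, and it has no counterpart without confounding, where $V$ is computed from $Q$ and the known policy alone.

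### 3.2 Our Proposal

For $T\ge2$ and $J\subseteq\{a,m\}$, define
$$\phi_J=\phi_\emptyset+\frac1{(1-\gamma)(T-1)}\sum_{t=1}^{T-1}\Delta_t\sum_{j\in J}\xi^j_t.\tag{2}$$
Let $\widehat\eta_J$ and $\widehat\sigma^2$ be the sample mean and variance of $\widehat\phi_J$. The proposed interval at level $1-\alpha_0$ is
$$\widehat\eta_J\pm z_{\alpha_0/2}N^{-1/2}\widehat\sigma,\tag{3}$$
where $z_{\alpha_0/2}$ is the upper $\alpha_0/2$ standard normal quantile.

The factor $\widehat\Delta_t$ uses the transition into $S_t$, and $\widehat\xi_t^j$ uses the transition out of it. They are conditionally independent given $S_t$. Their product is therefore unbiased for the product of their conditional biases, with no smoothing over states. The construction is related to the multi-step weighting of Jiang and Li (2016) and the second-order corrections of Robins et al. (2008).

The correction has a cost. By (1), the products $\Delta_t\xi^j_t$ are mutually uncorrelated martingale differences. They are also uncorrelated with every statistic
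$$g(S_0)+\sum_{t<T}\ell(O_t),\qquad \mathbb E\{\ell(O)|S\}=0,\tag{4}$$
because $\mathbb E\{\Delta_t\xi_t^j\ell(O_t)\}=\mathbb E\{\Delta_t\,\mathbb E(\xi^j_t\ell(O_t)|S_t)\}=0$. Hence
$$\operatorname{Var}(\phi_J)=\sigma_T^2+\sum_{j\in J}\frac{\Pi_j}{T-1},\qquad \Pi_j=\frac{\mathbb E(\Delta_1\xi_1^j)^2}{(1-\gamma)^2}.\tag{5}$$
We show next that none of this cost can be avoided.

## 4 Statistical Guarantees

**Theorem 1 (Robustness).** *Let Assumption 1 hold, with $T\ge2$ if $J\ne\emptyset$. Then*
$$|\mathbb E\widehat\phi_J-\eta|\le C\Big\{(e_\omega+e_m)\Big(e_Q+\sum_{j\in\{a,m\}\setminus J}e_j\Big)+e_me_a\Big\},$$
*where $C$ depends only on $C_0$, $\gamma$ and the numbers of actions and mediator values.*

In particular, $\widehat\eta_{\{a,m\}}$ is unbiased when any one of the pairs $(Q,p_a)$, $(Q,p_m)$ and $(\omega,p_m)$ is correct.

To obtain exact constants, we localize around a reference model $P_0$ with value $\eta_0$.

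**Assumption 2.** $P_0$ is stationary, with a finite state set $\mathcal X$ and finitely many reward values. All of $\nu(x)$, $p_a(a|x)$, $p_m(m|a,x)$, $P_0(x'|m,a,x)$ and $\mathbb E_0(\delta^2|m,a,x)$ are positive. No map $m\mapsto Q(m,a,x)$ is constant, and $\Pi_a,\Pi_m>0$.

Enlarge the state to $S=(X,Z)\in\mathcal X\times[0,1]$. Under $P_0$, the covariates $Z_t$ are i.i.d. uniform and independent of everything else. The policy depends only on $X$. Take the nuisance functions of $P_0$ as pilots, and let $\mathcal P_N$ contain all stationary models with
$$\|d\mu/d\mu_0-1\|_\infty\le1/\log N,\qquad e_j\le N^{-\kappa_j}\quad(j=Q,\omega,m,a).$$
For a class $\mathcal P$, put $\mathcal R_N(\mathcal P)=N\inf_{\widehat\eta}\sup_{P\in\mathcal P}\mathbb E_P(\widehat\eta-\eta)^2$. The estimators may depend on $P_0$ and on the exponents.

Stationarity supplies control variates. For $f:\mathcal X\to\mathbb R$, let $\bar f(x)=\mathbb E_0\{f(X')|X=x\}$. Then
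$$\chi_f=(\bar f-f)(X_0)+\frac1T\sum_{t<T}\{f(X_{t+1})-\bar f(X_t)\}$$
has mean zero under every stationary model. Define
$$\sigma_\circ^2=\min_f\operatorname{Var}_0(\phi_\emptyset+\chi_f),$$
and let $f^*$ be a minimizer. This is the semiparametric bound of the stationary model (Appendix A.3, Part 2). It is at most $\sigma_T^2$, which treats the initial law as a free parameter, and the two agree when $|\mathcal X|=1$.

Finally, let $\kappa_0=\min(\kappa_\omega,\kappa_m)$ and consider the condition
$$\kappa_0+\kappa_Q>1/2,\qquad\kappa_m+\kappa_a>1/2.\tag{6}$$
For the rest of this section, set
$$J=\{j\in\{a,m\}:\kappa_0+\kappa_j<1/2\},\qquad\sigma_J^2=\sigma_\circ^2+\sum_{j\in J}\frac{\Pi_j}{T-1}.$$
When $T=1$, this means $\sigma_J^2=\sigma_\circ^2$ if $J=\emptyset$ and $\sigma_J^2=\infty$ otherwise. We exclude the boundary cases in which $\kappa_0+\kappa_Q$, $\kappa_0+\kappa_m$, $\kappa_0+\kappa_a$ or $\kappa_m+\kappa_a$ equals $1/2$.

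**Theorem 2 (Efficiency).** *Under Assumption 2, for every $T\ge1$,*
$$\lim_{N\to\infty}\mathcal R_N(\mathcal P_N)=\begin{cases}\sigma_J^2&\text{if (6) holds},\\ \infty&\text{otherwise.}\end{cases}$$

For $T\ge2$, all four finite regimes occur.

| $(\kappa_Q,\kappa_\omega,\kappa_m,\kappa_a)$ | Minimax variance |
|---|---|
| $(0.3,0.3,0.3,0.3)$ | $\sigma_\circ^2$ |
| $(0.4,0.4,0.2,0.4)$ | $\sigma_\circ^2+\Pi_m/(T-1)$ |
| $(0.4,0.2,0.4,0.2)$ | $\sigma_\circ^2+\Pi_a/(T-1)$ |
| $(0.45,0.1,0.3,0.3)$ | $\sigma_\circ^2+(\Pi_a+\Pi_m)/(T-1)$ |

Three consequences follow. First, the exponent $1/4$ is sharp for the mediator model by itself. If $\kappa_m<1/4$, the semiparametric bound is unattainable however close the other exponents are to $1/2$. Second, any one of the other exponents can be arbitrarily small at no cost, provided the remaining three are large enough. Third, when (6) holds and $J\ne\emptyset$, root-$N$ estimation is possible from pairs of consecutive transitions and impossible from independent ones.

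**Theorem 3 (Validity).** *Suppose (6) holds and $T\ge2$.*

*(i) Consider any sequence of models and pilots satisfying Assumption 1, with $e_j\le N^{-\kappa_j}$ and $\operatorname{Var}(\phi_J)$ bounded away from zero. The coverage of (3) tends to $1-\alpha_0$. Under Assumption 2, the interval based on $\widehat\phi_J+\chi_{f^*}$ has this coverage uniformly over $\mathcal P_N$, with $\widehat\sigma\to\sigma_J$ in probability.*

*(ii) Under Assumption 2, suppose an interval has asymptotic coverage at least $1-\alpha_0$ uniformly over $\mathcal P_N$, and length at most $2wN^{-1/2}$ with $P_0$-probability tending to one. Then $w\ge z_{\alpha_0/2}\sigma_J$.*

*(iii) Under Assumption 2, suppose $J\neq\emptyset$ and $\widehat\eta$ is asymptotically linear under $P_0$ with influence function $\phi_\emptyset+\chi_f-\eta_0$ for some $f$. Then, for every $w$,*
$$\inf_{P\in\mathcal P_N}P(|\widehat\eta-\eta|\le wN^{-1/2})\to0.$$

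By (ii), the extra length must be paid even at $P_0$, where every pilot is exact. Part (iii) covers COPE and every estimator that is efficient at $P_0$.

## 5 Examples

### 5.1 A Toy Example

Let $|\mathcal X|=1$ and $A,M\in\{\pm1\}$. Take $p_a$ and $\pi$ uniform, and $p_m(m|a)=(1+cam)/2$ with $0<c<1$. Let $R=M+b(U+W)$, where $U=A$, $W$ is an independent fair sign, and $b>0$. Then
$$\omega=1,\quad V=0,\quad\delta=bW,\quad\xi^a=bA,\quad\xi^m=M-cA,\quad\Delta=\gamma(\rho-1),$$
and $\mathbb E\rho^2=(1-c^2)^{-1}$. Assumption 2 holds, and
$$\lim_{b\to0}\frac{\sigma_T^2+\Pi_m/(T-1)}{\sigma_T^2}=1+\frac T{T-1}\cdot\frac{\gamma^2c^2}{1-c^2}.$$
This ratio is unbounded as $c\to1$. For $\gamma=0.99$ and $c=0.9$, it exceeds $5$ at every trajectory length $T\ge2$.

### 5.2 A Fixed Smoothness Class

Let $P_0$ satisfy Assumption 2 with $|\mathcal X|=1$, so that $S=Z$. For $0<s\le1$, let $\mathcal H(s,\varepsilon)$ contain the stationary models with the following properties.

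- The state is uniform on $[0,1]$.
- The functions $Q$ and $p_a$ do not depend on the state, so they are unknown finite vectors.
- For every $(a,m,r)$, the function $d\mu/d\mu_0-1$ of $(z,z')$ has supremum norm and $s$-Hölder seminorm at most $\varepsilon$.

This class does not change with $N$, and no pilots are supplied. Its semiparametric bound at $P_0$ is $\sigma_T^2$ for every $s$.

**Theorem 4 (Smoothness threshold).** *For $T\ge2$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\mathcal R_N\{\mathcal H(s,\varepsilon)\}=\begin{cases}\sigma_T^2&\text{if }s>1/4,\\ \sigma_T^2+\Pi_m/(T-1)&\text{if }s<1/4.\end{cases}$$
*The same holds with $\liminf$ in place of $\limsup$.*

## 6 Discussion

The results leave three questions open. First, we do not compute the risk at the boundary exponents, where it should depend on the constants in the error bounds. Second, $T$ is fixed throughout. If $T$ grows with $N$, corrections with longer lags become available, and our proof that $\kappa_\omega+\kappa_Q\ge1/2$ is necessary no longer applies. Third, Theorem 4 treats one smoothness class. The optimal constant when all four nuisances have separate Hölder exponents remains to be found.

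## Appendix A. Technical Definitions and Proofs

### A.1 Proof of Theorem 1

Put $D=\widehat Q-Q$, $y=\widehat V-V$ and $B_j(s)=\mathbb E(\widehat\xi^j|S=s)$. Suppressing the state, $\widehat V+B_a=\sum_{m,a}\widehat q(m)p_a(a)\widehat Q(m,a)$. Computing $B_m$ in the same way gives
$$y+B_a+B_m=\mathbb E(\rho D|S)+\mathsf r,\tag{7}$$
where
$$\mathsf r=\sum_{a',m,a}\pi(a')(p_m-\widehat p_m)(m|a')\Big\{\frac{p_a(a')\widehat p_a(a)}{\widehat p_a(a')}-p_a(a)\Big\}\widehat Q(m,a).$$
We have $\|B_j\|_2\le Ce_j$ and, by Cauchy–Schwarz, $\mathbb E|\mathsf r|\le Ce_me_a$.

Define $\Lambda(f)=\mathbb E\{\widehat\Delta_1f(S_1)\}$. By stationarity,
$$\Lambda(f)=\mathbb E\{(1-\gamma)f(S)+\gamma\widehat\omega(S)\widehat\rho f(S')-\widehat\omega(S)f(S)\}.$$
By (1), $\Lambda(f)=\mathbb E\{(\widehat\Delta_1-\Delta_1)f(S_1)\}$, so $|\Lambda(f)|\le C(e_\omega+e_m)\|f\|_2$. Also $|\Lambda(f)|\le C\|f\|_1$, because $\widehat\Delta_1$ is bounded.

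Since $\widehat\delta=\delta+\gamma y(S')-D$, equations (1) and (7) give
$$\begin{aligned}(1-\gamma)(\mathbb E\widehat\phi_\emptyset-\eta)&=\mathbb E[(1-\gamma)y(S)+\widehat\omega\widehat\rho\{\gamma y(S')-D\}+\widehat\omega(B_a+B_m)]\\&=\Lambda(y)+\mathbb E[\widehat\omega\{(\rho-\widehat\rho)D+\mathsf r\}].\end{aligned}$$
By the Markov property, the correction in (2) adds $\sum_{j\in J}\Lambda(B_j)$. A second use of (7) yields
$$(1-\gamma)(\mathbb E\widehat\phi_J-\eta)=\Lambda\Big\{\mathbb E(\rho D|S)+\mathsf r-\sum_{j\notin J}B_j\Big\}+\mathbb E[\widehat\omega\{(\rho-\widehat\rho)D+\mathsf r\}].$$
Apply the $L_1$ bound to $\mathsf r$ and the $L_2$ bounds to the other terms. ∎

### A.2 Signed Models

Fix a stationary base model on $\mathcal X$. In this subsection, undecorated functions and $\bar{\mathbb E}$ refer to the base. Attach a label $h\in\{\pm1\}^n$ to each state, with $n$ fixed, and write $\operatorname{av}$ for uniform averaging over labels.

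A *signed model* gives $(h,O,h')$ a density $F(h,o,h')$ relative to the base law with independent uniform labels. We require
$$\bar{\mathbb E}(\operatorname{av}_{h'}F\mid X)=\bar{\mathbb E}(\operatorname{av}_{h}F\mid X')=1.\tag{8}$$
The model is then stationary, with $h$ uniform and independent of $X$. The *coarse* trajectory, obtained by deleting the labels, has likelihood ratio $\operatorname{av}\prod_{t<T}F(h^t,O_t,h^{t+1})$ relative to the base. Let $p_a^h,q^h,\rho^h$ denote the functions of the signed model, and put $\widetilde V=\sum_{m,a}p_a^hq^hQ$.

The first lemma uses the standard device of hiding labels in a large state space; see, for example, Jia et al. (2024).

**Lemma 1.** *For each signed model, there is a prior on labelings $z\mapsto h(z)$ such that the resulting models on $\mathcal X\times[0,1]$ have the same value, and have its density and nuisance functions evaluated at $h(z)$. The prior mixture of their data laws is within $(T+1)^2/N$ in total variation of the coarse data law with independent uniform $Z$'s.*

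*Proof.* Split $[0,1]$ into $N^3$ equal cells, and each cell into $2^n$ equal parts indexed by $v\in\{\pm1\}^n$. Give part $v$ of cell $j$ the label $\varsigma_jv$ (coordinatewise product), where the $\varsigma_j$ are independent and uniform. Given the label, draw $Z$ uniformly from the points carrying it.

The cell indices of the $N(T+1)$ observed states are independent, uniform, and independent of the coarse data. They are all distinct except with probability at most $(T+1)^2/N$. When they are distinct, the part indices are also independent and uniform, independently of the coarse data. ∎

**Lemma 2.** *Suppose the base state probabilities are bounded below. The Q-function and density ratio of a signed model differ from those of the base, in supremum norm, by at most a constant times the supremum norms of, respectively,*
$$\begin{aligned}\mathrm{Res}_Q&=\mathbb E\{\delta+\gamma(\widetilde V-V)(X',h')\mid M,A,X,h\},\\ \mathrm{Res}_\omega&=\gamma\,\bar{\mathbb E}[\omega(X)\{\operatorname{av}_h(\rho^hF)-\rho\}\mid X'].\end{aligned}$$

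*Proof.* These are the residuals of $Q$ and $\omega$ in the Bellman and flow equations of the signed model. The two equations are fixed-point equations for $\gamma$-contractions in $L_\infty$ and $L_1$, respectively. There are finitely many labelled states, with probabilities bounded below, so the norms are equivalent. ∎

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a smooth one-parameter family with Fisher information $I>0$ and a target with derivative $\dot\psi$, it bounds the limiting worst-case risk over parameters $x/\sqrt N$, with $x$ ranging over arbitrarily large finite sets, below by the risk of a $\mathcal N(0,\dot\psi^2/I)$ error, for every bowl-shaped loss.

**Lemma 3.** *Let $L_\vartheta$ be a smooth family of coarse likelihood ratios relative to $P_0$, with $L_0=1$ and Fisher information $v>0$ at zero. Suppose that for each real $x$ and $\vartheta=x/\sqrt N$, a model class supports, for large $N$, a prior such that:*

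- *its data law is within $o(1)$ in total variation of $(L_\vartheta P_0)^{\otimes N}$;*
- *its models have values $\eta_0+\vartheta v+o(N^{-1/2})$, uniformly.*

*Then, for every estimator and every bounded, nondecreasing, nonnegative Lipschitz function $l$,*
$$\liminf_N\sup_P\mathbb E_Pl(\sqrt N|\widehat\eta-\eta|)\ge\mathbb El(|\mathcal N(0,v)|).$$
*In particular, $\liminf_N\mathcal R_N\ge v$.*

*Proof.* Apply the cited theorem with $\psi(\vartheta)=\eta_0+\vartheta v$. Both approximations change the risk by $o(1)$. For the last claim, use truncated squared loss and let the truncation level grow. ∎

### A.3 Proof of Theorem 2

Part 1 proves the upper bound. Parts 2 and 3 construct the least favorable models, Part 4 deduces the matching lower bound, and Part 5 treats the infinite cases.

**Part 1.** Suppose (6) holds and $\sigma_J<\infty$. Average $\phi^*=\phi_J+\chi_{f^*}$, computed with the functions of $P_0$. By Theorem 1 and the definition of $J$,
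$$\sup_{P\in\mathcal P_N}|\mathbb E_P\phi^*-\eta(P)|=o(N^{-1/2}).\tag{9}$$
Trajectory densities relative to $P_0$ are uniformly $1+O(1/\log N)$. Since $\phi_\emptyset+\chi_{f^*}$ has the form (4), $\operatorname{Var}_P(\phi^*)\to\sigma_J^2$ uniformly. Hence $\limsup\mathcal R_N\le\sigma_J^2$.

**Part 2.** Write $\phi_\emptyset+\chi_{f^*}-\eta_0=g(X_0)+\sum_t\ell(O_t)$ as in (4), and set $k(O)=g(X)+\ell(O)$. By minimality, this statistic is uncorrelated with every $\chi_f$. Expanding the covariance gives
$$\mathbb E_0[k(O)\{f(X')-f(X)\}]=0\quad\text{for all }f.$$
Thus $\mu_\vartheta=(1+\vartheta k)\mu_0$ has equal state marginals, and defines a stationary model $P_\vartheta$ for small $\vartheta$. (This way of parametrizing stationary chains follows Bickel and Kwon, 2001.) Its trajectory likelihood ratio is
$$\frac{\prod_{t=0}^{T-1}\{1+\vartheta k(O_t)\}}{\prod_{t=1}^{T-1}\{1+\vartheta g(X_t)\}}=1+\vartheta(\phi_\emptyset+\chi_{f^*}-\eta_0)+O(\vartheta^2).$$
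Its nuisance functions solve nonsingular finite linear systems and are smooth in $\vartheta$.

The statistic $\phi_\emptyset+\chi_{f^*}-\eta_0$ is therefore a score. It is also a gradient of $\eta$, since its bias is of second order by Theorem 1. So $\sigma_\circ^2$ is the semiparametric bound.

**Part 3.** Assume (6), and let $|\vartheta|,|\theta|\le N^{-1/2}\log N$. In this part, all functions belong to the base $P_\vartheta$, and $\xi=\sum_{j\in J}\xi^j$. We construct a signed model whose labelled versions lie in $\mathcal P_N$ for large $N$, and whose coarse likelihood ratio relative to $P_\vartheta$ is
$$\prod_{t=1}^{T-1}(1+\theta\Delta_t\xi_t).\tag{10}$$

If $J=\emptyset$, use $P_\vartheta$ itself. Otherwise set
$$\lambda=N^{-\kappa_0}/\log N,\qquad\alpha=\lambda/\log^2N,\qquad\beta=\theta/\alpha.$$
Then $\beta=o(N^{-\kappa_j})$ for $j\in J$. Errors of order $N^{-1/2}\log N$, including those between $P_\vartheta$ and $P_0$, are negligible relative to all four tolerances.

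*Case 1: $\kappa_\omega\le\kappa_m$.* Use one sign and
$$F=(1+\beta h\xi)(1+\alpha h'\Delta).\tag{11}$$
Condition (8) follows from (1). For $1\le t<T$, the sign $h^t$ appears only in $(1+\alpha h^t\Delta_t)(1+\beta h^t\xi_t)$. The factors containing $h^0$ and $h^T$ average to one. This proves (10).

For $j\in J$, the law $p_j$ changes by $O(|\beta|)$. For $j\notin J$, it does not change. The difference $p_a^hq^h-p_aq$ is $O(|\beta|)$ and has $h$-average $O(\zeta)$, where $\zeta=\beta^2$ if $J=\{a,m\}$ and $\zeta=0$ otherwise. By (6), $\zeta=o(N^{-1/2})$.

The conditional law of $(R,X')$ is unchanged, and the conditional mean of $h'$ is $\alpha\Delta$. Therefore $\mathrm{Res}_Q=O(|\theta|+\zeta)$ and $\mathrm{Res}_\omega=O(\alpha+\zeta)$. Lemma 2 gives membership in $\mathcal P_N$.

*Case 2: $\kappa_m<\kappa_\omega$.* Here (6) forces $J=\{m\}$. Model (11) would move $\omega$ too far. We cancel this movement with a second sign that leaves the coarse law unchanged.

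At each $x$, choose actions $a_0\ne a_1$ with $\pi(a_1|x)>0$. Fix a mediator value $m_0$ and put
$$u=\mathbb 1(a=a_0)\{\mathbb 1(m=m_0)-p_m(m_0|a_0,x)\}.$$
Take
$$F=(1+\beta h_1\xi)(1+\alpha h_1'\Delta)+h_2(\lambda u+h_1'b+\beta w),$$
where $b(o)$ and $w(o)$ are chosen below, with $\bar{\mathbb E}(w|M,A,X)=0$. Condition (8) holds. The sign $h_2^t$ occurs in only one factor, so averaging over it recovers (11), and (10) follows.

The action law is unchanged. The mediator law is multiplied by $G=1+\beta h_1\xi+\lambda h_2u$. In particular, $\rho^h$ does not depend on $b$ or $w$, and $\operatorname{av}_h(\rho^hG)=\rho$. Define
$$\rho_1=\operatorname{av}_h\{(1+\beta h_1\xi)\rho^h\},\qquad\rho_2=\operatorname{av}_h(h_2\rho^h)=\lambda\{\dot\rho+o(1)\}.$$
Here $\dot\rho$ is the derivative of $\rho$ along $p_m(1+\lambda u)$ at $\lambda=0$. At $a=a_0$ it equals $\{\pi(a_0|x)-\rho\}u$. This is nonzero, because $\pi(a_1|x)>0$ implies $\rho(m,a_0,x)>\pi(a_0|x)$. Assumption 2 and $\omega\ge1-\gamma$ then give $\bar{\mathbb E}\{\omega(X)\rho_2^2|X'\}\ge c\lambda^2$.

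We have
$$\operatorname{av}_h(\rho^hF)-\rho=\beta w\rho_2+h_1'(\alpha\Delta\rho_1+b\rho_2).$$
The choice
$$b=-\alpha\rho_2\,\frac{\bar{\mathbb E}\{\omega(X)\Delta\rho_1|X'\}}{\bar{\mathbb E}\{\omega(X)\rho_2^2|X'\}}=O(\alpha/\lambda)$$
removes the $h_1'$ term from $\mathrm{Res}_\omega$.

Next, $\widetilde V=V+\beta h_1v_1+\lambda h_2v_2$ for bounded functions $v_1,v_2$ of $x$. Since $h_2'$ is an independent fair sign,
$$\mathrm{Res}_Q=\frac\beta G\,\bar{\mathbb E}\big[h_2w\delta+\gamma v_1(X')\{\alpha\Delta(1+\beta h_1\xi)+h_2b\}\bigm|M,A,X\big].$$
The choice
$$w=-\gamma\delta\,\frac{\bar{\mathbb E}\{v_1(X')b|M,A,X\}}{\bar{\mathbb E}(\delta^2|M,A,X)}=O(\alpha/\lambda)$$
removes the two $h_2$ terms in the brackets.

Both residuals are now $O(|\alpha\beta|)=O(|\theta|)$. Moreover, $p_m$ changes by $o(N^{-\kappa_m})$, and $F-1=O(\log^{-2}N)$. The model lies in $\mathcal P_N$.

**Part 4.** Let $T\ge2$. By Part 2 and (10), the coarse likelihood ratio relative to $P_0$ is
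$$1+\vartheta(\phi_\emptyset+\chi_{f^*}-\eta_0)+\theta\sum_{t=1}^{T-1}\Delta_t\xi_t+O(\vartheta^2+\theta^2),$$
with all functions now taken at $P_0$. Integrating $\phi^*$ against it and using (9),
$$\eta=\eta_0+\vartheta\sigma_\circ^2+\theta(1-\gamma)\sum_{j\in J}\Pi_j+o(N^{-1/2}).\tag{12}$$

Set $\theta=\vartheta/\{(1-\gamma)(T-1)\}$. The coarse family is then smooth, does not depend on $N$, and has score $\phi^*-\eta_0$. Its information and the slope in (12) both equal $\sigma_J^2$. Lemmas 1 and 3 give $\liminf\mathcal R_N\ge\sigma_J^2$. If $T=1$ and $J=\emptyset$, the same argument applies to $P_\vartheta$ alone.

**Part 5.** It suffices to find a signed model in $\mathcal P_N$ with the same coarse law as $P_0$ and with
$$\eta-\eta_0\ge c\,d_N,\qquad d_N=N^{-1/2}\log N.$$
Lemma 1 and the two-point inequality then give $\mathcal R_N\to\infty$.

Suppose first that (6) holds, $T=1$ and $J\ne\emptyset$. Use Part 3 with $\vartheta=0$ and $\theta=d_N$. The product (10) is empty. Neither this model nor its value depends on $T$, so (12) with $T=2$ supplies the separation.

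If (6) fails, one of the three cases below applies. Each uses base $P_0$ and the telescoping identity
$$\eta-\eta_0=\sum_t\gamma^t\,\mathbb E^\pi\{R_t+\gamma V(X_{t+1})-V(X_t)\}.\tag{13}$$
In (a) and (b), $F-1$ is linear in a single sign $h$ and does not involve $h'$. The coarse law is then unchanged, and $h^t$ is uniform and independent of $X_t$ under $\pi$.

*(a) $\kappa_m+\kappa_a<1/2$.* Set $\lambda=N^{-\kappa_m}/\log N$ and $\beta=d_N/\lambda$. Take $F=1+h(\lambda u_1+\beta u_2)$, where
$$\begin{aligned}u_1&=\mathbb 1(a=a_1)\Big\{Q(m,a_0,x)-\sum_{m'}p_m(m'|a_1,x)Q(m',a_0,x)\Big\},\\ u_2&=\mathbb 1(a=a_0)-p_a(a_0|x).\end{aligned}$$
Then $p_a^h=p_a(1+\beta hu_2)$ and $p_m^h=p_m\{1+\lambda hu_1/(1+\beta hu_2)\}$, both within tolerance. Suppressing $x$,
$$\operatorname{av}_h\{p_a^h(a)q^h(m)\}-p_a(a)q(m)=\frac{d_N\,\mathbb 1(a=a_0)p_a(a_0)\pi(a_1)p_m(m|a_1)u_1(m,a_1)}{1-\beta^2p_a(a_0)^2}.$$
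Both residuals are thus $O(d_N)$. Summing the display against $Q$ gives a positive multiple of $d_N\operatorname{Var}\{Q(M,a_0,x)|a_1,x\}$. By Assumption 2, each expectation in (13) is at least $cd_N$.

*(b) $\kappa_m+\kappa_Q<1/2$.* With the same $\lambda,\beta$, take
$$F=1+h(\lambda u+\beta\dot\rho\,w_0),\qquad w_0=\delta/\mathbb E_0(\delta^2|M,A,X).$$
The action law is unchanged, $p_m$ changes by $O(\lambda)$, and $\mathrm{Res}_Q=O(\beta)=o(N^{-\kappa_Q})$. As in Part 3,
$$\operatorname{av}_h(\rho^hF)=\rho+\beta\dot\rho\,w_0\rho_2,\qquad\rho_2=\lambda\{\dot\rho+o(1)\}.$$
Hence $\mathrm{Res}_\omega=O(d_N)$. Given $X_t=x$, the expectation in (13) equals $\beta\,\mathbb E_0(\dot\rho\rho_2|x)\ge cd_N$.

*(c) $\kappa_\omega+\kappa_Q<1/2$.* Use $T$ signs. Set $\alpha=N^{-\kappa_\omega}/\log N$, $\varrho=\log^{-2}N$ and $\beta=d_N/(\alpha\varrho^{T-1})$, and take
$$F=1+\alpha h_1'\Delta+\varrho\sum_{i=1}^{T-1}h_ih_{i+1}'+\beta h_Tw_0.$$
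Condition (8) holds, and $p_a,p_m$ are unchanged. The residuals $\mathrm{Res}_Q=O(\beta)$ and $\mathrm{Res}_\omega=O(\alpha)$ are within tolerance.

A nonconstant term of $\prod_{t<T}F(h^t,O_t,h^{t+1})$ survives averaging only if all its signs are paired. It must then begin with an $\alpha$ factor, continue through $T-1$ consecutive $\varrho$ factors, and reach a $\beta$ factor. This needs $T+1$ transitions, so the coarse law is unchanged.

Under $\pi$, the conditional means of $h_1'$, $h_{i+1}'$ and $R+\gamma V(X')-V(X)$ given $(X,h)$ are $\alpha\mathbb E_0(\rho\Delta|X)$, $\varrho h_i$ and $\beta h_T$, respectively. By (13) and Lemma 2,
$$\eta-\eta_0=\frac{\gamma^Td_N}{1-\gamma}\big[\mathbb E_0\{\omega(X)\rho\Delta\}+o(1)\big].$$
Finally, (1) gives $\gamma\mathbb E_0\{\omega(X)\rho\Delta\}=\mathbb E_0\Delta^2$, which is positive because $\Pi_m>0$. ∎

### A.4 Proof of Theorem 3

(i) The summands are independent and uniformly bounded. Their bias is $o(N^{-1/2})$ by Theorem 1, and $\|\widehat\phi_J-\phi_J\|_2\le C\sum_je_j\to0$. Lyapunov's theorem and the law of large numbers give the first claim. Part 1 above gives the second in the same way.

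(ii) The coarse local alternatives in Part 4 are contiguous to $P_0$. By Lemma 1, the length restriction also holds under the corresponding mixtures with probability tending to one. Under each mixture, the interval's midpoint is therefore within $wN^{-1/2}$ of $\eta$ with probability at least $1-\alpha_0-o(1)$.

The proof of Lemma 3 bounds the risk over these same mixtures. Apply it with a loss that rises from zero at $w$ to one at $w+\epsilon$, and let $\epsilon\downarrow0$. This gives $\mathbb P\{|\mathcal N(0,\sigma_J^2)|>w\}\le\alpha_0$.

(iii) Use Part 3 with $\vartheta=0$ and $\theta=x/\sqrt N$. The coarse score $\sum_t\Delta_t\xi_t$ is uncorrelated with the influence function, which has the form (4). By Le Cam's third lemma and Lemma 1, the limit law of $\sqrt N(\widehat\eta-\eta_0)$ under the mixture does not depend on $x$. By (12), $\sqrt N(\eta-\eta_0)\to x(1-\gamma)\sum_{j\in J}\Pi_j$. Let $x\to\infty$. ∎

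### A.5 Proof of Theorem 4

Parts 1 and 2 prove the upper bounds, and Part 3 proves the lower bounds. Constants do not depend on $\varepsilon$, which is taken small.

**Part 1.** Take $\widehat p_m$ from $P_0$ and $\widehat\omega=1$. Throughout the class, $e_m=O(\varepsilon)$. The density of $S'$ given $(M,A,S)$ is $1+O(\varepsilon)$, so $e_\omega=O(\varepsilon)$ as well.

Because $Q$ and $p_a$ do not depend on the state, the vector $Q$ solves $Q=\bar r+\gamma\Gamma Q$, where $\bar r(m,a)=\mathbb E(R|m,a)$ and
$$\Gamma_{(m,a),(m',a')}=p_a(a')\,\mathbb E\Big\{\frac{\pi(A_1)}{p_a(A_1)}\mathbb 1(M_1=m')\Bigm|M_0=m,A_0=a\Big\}.$$
The matrix $\Gamma$ is stochastic. Both $\bar r$ and $\Gamma$, and hence $Q$, are within $O(\varepsilon)$ of their values under $P_0$.

Use $\lceil\varepsilon N\rceil$ trajectories to estimate $p_a$, $\bar r$ and $\Gamma$ by ratios of sample means, with denominators truncated below. Project the estimates onto their admissible sets, so that $\widehat\Gamma$ is stochastic and Assumption 1 holds. Put $\widehat Q=(I-\gamma\widehat\Gamma)^{-1}\widehat{\bar r}$. The inverse has supremum operator norm at most $(1-\gamma)^{-1}$, so
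$$\mathbb E(e_Q^2+e_a^2)\le C/(\varepsilon N).$$

Average $\widehat\phi_{\{m\}}$ over the remaining $N'$ trajectories. By Theorem 1, its conditional bias is $O\{\varepsilon(e_Q+e_a)\}$, which has second moment $O(\varepsilon/N)$. The conditional variance of each summand is $\operatorname{Var}_0(\phi_{\{m\}})+O(\varepsilon+e_Q+e_a)$. By (5), for every $s$,
$$\limsup_N\mathcal R_N\le\sigma_T^2+\Pi_m/(T-1)+O(\varepsilon).$$

**Part 2.** Let $s>1/4$. We replace the correction in (2) with a second-order U-statistic, as in Robins et al. (2008). Split $[0,1]$ into $K=\lceil N/\log N\rceil$ equal cells, and put
$$\mathcal U=\frac K{N'(N'-1)}\sum_{i\ne i'}\widehat\Delta_{i,1}\,\widehat\xi^m_{i',0}\,\mathbb 1(S_{i,1}\text{ and }S_{i',0}\text{ share a cell}).$$

Condition on the pilots. The functions $B(z)=\mathbb E(\widehat\Delta_1|S_1=z)$ and $B_m(z)$ vanish under $P_0$ and are linear in $d\mu/d\mu_0$. Their supremum norms and Hölder seminorms are thus $O(\varepsilon)$. Cellwise averaging is an orthogonal projection, so
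$$\mathbb E\,\mathcal U=\int BB_m+O(K^{-2s})=\mathbb E(\widehat\Delta_1\widehat\xi_1^m)+o(N^{-1/2}).$$
The Hoeffding decomposition gives $\operatorname{Var}(\mathcal U)=O(\varepsilon^2/N+K/N^2)$.

Therefore $\widehat\eta_\emptyset+\mathcal U/(1-\gamma)$ has the bias of Part 1 up to $o(N^{-1/2})$. Its expected conditional variance is $\{\sigma_T^2+O(\varepsilon)+o(1)\}/N$. This proves the upper bound for $s>1/4$.

**Part 3.** The family $P_\vartheta$ lies in $\mathcal H(s,\varepsilon)$ for small $\vartheta$. Lemma 3 gives the lower bound $\sigma_T^2$ for every $s$.

Now let $s<1/4$ and $K=\lceil N\log N\rceil$. Choose normalized trapezoidal approximations $\varphi_N$ to a square wave on $[0,1]$. They are antisymmetric about $1/2$, vanish at the endpoints, have Lipschitz constant $O(\log N)$, and satisfy
$$|\varphi_N|\le2,\qquad\int\varphi_N^2=1,\qquad\int\varphi_N^4\to1.$$
For independent fair signs $\varsigma_1,\dots,\varsigma_K$, set $h(z)=\varsigma_j\varphi_N(Kz-j+1)$ on the $j$th of $K$ equal cells. Use (11) with base $P_\vartheta$, $\xi=\xi^m$, $h=h(z)$, $h'=h(z')$, and
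$$\vartheta=\frac x{\sqrt N},\qquad\theta=\frac{\vartheta}{(1-\gamma)(T-1)},\qquad\alpha=N^{-1/4},\qquad\beta=\theta/\alpha.$$

Both state marginals are uniform. Neither the action law nor the law of $(R,S')$ given $(M,A,S)$ depends on $S$, so $Q$ does not depend on $S$ either. The Hölder norm of the density perturbation is $O\{N^{-1/4}(K\log N)^s\}=o(1)$. The model thus lies in $\mathcal H(s,\varepsilon)$ for large $N$.

Relative to $P_0$, we have $e_a=O(N^{-1/2})$ and $e_m,e_\omega=O(N^{-1/4})$. The Bellman residual relative to the base is $O(|\alpha\beta|)$, so $e_Q=O(N^{-1/2})$. Since $\int h=0$ and $\int h^2=1$, the coarse likelihood ratio is again (10). Theorem 1 therefore gives (12) with $J=\{m\}$.

It remains to show that the $Z$'s add no information. Relative to $P_\vartheta$, one trajectory has likelihood ratio
$$L_\varsigma=\prod_{t=0}^T\{1+x_th(Z_t)\}\{1+y_th(Z_t)\},$$
where $x_t=\alpha\Delta_t$, $y_t=\beta\xi_t$ and $x_0=y_T=0$. Its conditional expectation given the coarse trajectory is $L=\prod_t(1+x_ty_t)$, and $\mathbb E_\vartheta L^2=1+O(1/N)$.

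Let $\varsigma'$ be an independent copy of $\varsigma$, and put $W=K^{-1}\sum_j\varsigma_j\varsigma_j'$. Integrating the product of the $t$th factors of $L_\varsigma$ and $L_{\varsigma'}$ over $Z_t$ gives
$$(1+x_ty_t)^2+x_t^2y_t^2\Big(\int\varphi_N^4-1\Big)+(x_t+y_t)^2W.$$
Hence $\mathbb E_\vartheta L_\varsigma L_{\varsigma'}\le\mathbb E_\vartheta L^2+o(1/N)+CN^{-1/2}|W|$. It follows that
$$\begin{aligned}\mathbb E_\vartheta\big(\mathbb E_\varsigma L_\varsigma^{\otimes N}-L^{\otimes N}\big)^2&=\mathbb E_{\varsigma,\varsigma'}(\mathbb E_\vartheta L_\varsigma L_{\varsigma'})^N-(\mathbb E_\vartheta L^2)^N\\&\le(\mathbb E_\vartheta L^2)^N\big[\mathbb E\exp\{o(1)+C\sqrt N|W|\}-1\big].\end{aligned}$$
The right side tends to zero, because $\sqrt NW$ is sub-Gaussian with variance proxy $N/K\to0$. The mixture is therefore within $o(1)$ in total variation of the coarse family. Lemma 3 gives $\liminf_N\mathcal R_N\ge\sigma_T^2+\Pi_m/(T-1)$. ∎
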